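\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Mpsi}{\mathcal{M}_1^{(\psi_k)}}
\newcommand{\hm}{\widehat m}
\newcommand{\hT}{\widehat T}
\newcommand{\dw}{d_{\rm w}}
\newcommand{\dist}{\operatorname{dist}}
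\newcommand{\exend}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{Exact domains of robustness of plug-in estimators:\\ a Hampel-type theorem without uniform integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hampel-type theorem of Kr\"atschmer, Schied and Z\"ahle yields qualitative robustness of a plug-in estimator on locally uniformly integrating sets of distributions. Its converse requires robustness on all of these sets at once. We prove a criterion for a single prescribed set, and we replace uniform integrability by a weak-type tail bound. The criterion asks for continuity of the functional near distributions that are truncated and then reweighted close to the level of truncation. It is sufficient whenever the estimators are almost everywhere continuous, and it is necessary for a class of functionals that includes all uniformly continuous ones. The order of the tail bound is optimal. For functionals in this class that are sensitive to outliers the bound follows from robustness, and we determine all sets of robustness. As applications we obtain necessary and sufficient conditions for maximum likelihood estimators and for law-invariant coherent risk measures.
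\end{abstract}

\section{Introduction and problem statement}\label{sec:intro}

Estimators that depend on the tails of the data are rarely qualitatively robust in the sense of Hampel \cite{Hampel}, but they may become robust when the underlying distribution is confined to a smaller set. Z\"ahle \cite{Z16} and Kr\"atschmer, Schied and Z\"ahle \cite{KSZ} showed that, for suitably continuous functionals, every locally uniformly integrating set will do. The purpose of this paper is to decide, for a given functional and a given set, whether or not robustness holds. This requires a theory for sets that are not uniformly integrating, because estimators are often robust on some of these and not on others.

We use the setting of \cite{KSZ}. Let $\cM_1$ be the set of Borel probability measures on a Polish space $E$. For $\mu\in\cM_1$ put $\pr^\mu:=\mu^{\otimes\N}$. Write $\hm_n:=\frac1n\sum_{i=1}^n\delta_{x_i}$ for the empirical measure, and $\mathfrak E$ for the set of all measures of this form. Fix a sequence of \emph{gauge functions}, that is, of continuous functions $\psi_k:E\to[0,\infty)$, and let $\Mpsi$ consist of those $\mu\in\cM_1$ that integrate all of them. The \emph{$(\psi_k)$-weak topology} on $\Mpsi$ is metrizable, and convergence in it means weak convergence together with convergence of the integrals of all $\psi_k$ \cite[Lemma 2.1]{KSZ}.

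Throughout, $\mathfrak E\subseteq\cM\subseteq\Mpsi$, and $T$ maps $\cM$ into a complete separable metric space $(\Sigma,d_\Sigma)$. The plug-in estimators $\hT_n:=T(\hm_n)$ are assumed to be measurable. We write $\widehat t_n$ for $\hT_n$ as a function on $E^n$, and $\pi$ for the Prohorov metric on the laws on $\Sigma$. Weak consistency at $\mu$ means that $\hT_n\to T(\mu)$ in $\pr^\mu$-probability.

\begin{definition}[\cite{KSZ}]
Let $\mu\in M\subseteq\cM$. We call $(\hT_n)$ \emph{$M$-robust at $\mu$} if
\begin{equation}\label{eq:robust}
\lim_{j\to\infty}\ \sup_{n\in\N}\ \pi\big(\pr^{\nu_j}\circ\hT_n^{-1},\,\pr^{\mu}\circ\hT_n^{-1}\big)=0
\end{equation}
for every sequence $(\nu_j)$ in $M$ that converges weakly to $\mu$. We call it \emph{robust on $M$} if this holds at every $\mu\in M$.
\end{definition}

A \emph{w-set} is a subset of $\Mpsi$ on which the weak and the $(\psi_k)$-weak topology agree. By \cite[Theorem 2.3]{KSZ}, $M$ is a w-set if and only if every sequence $(\nu_j)$ that converges weakly in $M$ is uniformly integrating, in the sense that $\lim_{a\to\infty}\sup_j\int_{\{\psi_k\ge a\}}\psi_k\,d\nu_j=0$ for all $k$. Theorem 2.6 of \cite{KSZ}, which builds on \cite{Hampel,Cuevas,KSZ14,Z16}, provides the following criteria.
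\begin{itemize}
\item[(I)] If $T$ is $(\psi_k)$-weakly continuous, then $(\hT_n)$ is robust on each w-set in $\cM$.
\item[(II)] If $(\hT_n)$ is weakly consistent on $\cM$ and robust on each w-set in $\cM$, then $T$ is $(\psi_k)$-weakly continuous.
\end{itemize}
Related work treats the classical theorem under minimal assumptions \cite{Mizera}, dependent data \cite{Z15}, quantitative bounds in Fortet--Mourier metrics \cite{WXM}, and tests for uniform integrability by means of risk measures \cite{HW}. Closest in aim to the present paper is the work of Schuhmacher, Sturm and Z\"ahle \cite{SSZ}. They determined all sets of robustness of one particular estimator, the Lotka--Nagaev estimator of an offspring mean, and found exactly the w-sets. In general the answer is different.

\begin{example}\label{ex:intro}
Let $E=[0,\infty)$. For a square integrable loss $Y$ with law $\nu$ and quantile function $F_\nu^\leftarrow$ put
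\[
T(\nu):=\max\Big\{2\int_{1/2}^1F_\nu^\leftarrow(u)\,du,\ \ \ex[Y]+\big\|(Y-\ex[Y])^+\big\|_{L^2}\Big\}.
\]
This is the maximum of two standard coherent risk measures. Let $\mu:=(\delta_0+\delta_1)/2$, and write $\mu_\sigma:=(1-\sigma[E])\mu+\sigma$ for its contamination by a small measure $\sigma$. Consider
\[
\sigma_j:=\frac{4^{-j}}{10}\,\delta_{2^j},\qquad \tau_j:=\frac1j\sum_{i=j+1}^{2j}\sigma_i ,
\]
and the sets $M':=\{\mu\}\cup\{\mu_{\sigma_j}:j\in\N\}$ and $M'':=\{\mu\}\cup\{\mu_{\tau_j}:j\in\N\}$. Both contaminations have second moment $1/10$, and $T$ is weakly continuous on both sets. We will see in Subsection \ref{sec:risk} that $(\hT_n)$ is robust on $M''$ but not on $M'$. We will also see that no choice of gauge functions allows one to deduce robustness on $M''$ from (I). \exend
\end{example}

Our main result is Theorem \ref{thm:main}. It applies to every set that satisfies a local tail bound of weak type, for which bounded moments suffice. It contains (I) and (II), and for the functionals that we call stable it characterizes robustness on the given set alone. Corollary \ref{cor:feller} removes the tail bound for stable functionals that are sensitive to outliers. We do not characterize robustness for arbitrary functionals on arbitrary sets; Examples \ref{ex:weaktype} and \ref{ex:stable} show that our criterion fails if the tail bound or stability is omitted.

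The proof splits a sample into a truncated part and a few extreme observations. This idea comes from the classical limit theory for sums \cite{Feller,GK}. The truncated part is estimated on dyadic shells, as in \cite{DSS,FG}. What we add is a deterministic description, in both directions, of the measures that a sample can approximate with nonvanishing probability (Theorem \ref{thm:sampling}).

Section \ref{sec:main} states the general results. Section \ref{sec:sets} discusses the tail bound and recovers (I) and (II). Section \ref{sec:functionals} treats maximum likelihood functionals and risk functionals. The longer proofs are collected in Sections \ref{sec:proofs} and \ref{sec:remaining}.

\section{Edge reweightings and a Hampel-type theorem for individual sets}\label{sec:main}

Put $\Phi_k:=(\psi_1,\dots,\psi_k)$ and give $\R^k$ the maximum norm $|\cdot|$. For a finite signed measure $\sigma$ whose variation integrates $|\Phi_k|$, let
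\[
\|\sigma\|_k:=\sup\Big\{\Big|\int f\circ\Phi_k\,d\sigma\Big|:\ f:\R^k\to\R\text{ is $1$-Lipschitz},\ f(0)=0\Big\}.
\]
These seminorms increase with $k$. We write $\dist_k$ for the associated distance from a set. By the Kantorovich--Rubinstein theorem \cite[Theorem 1.14]{Villani}, for $\zeta,\zeta'\in\Mpsi$ the number $\|\zeta-\zeta'\|_k$ is the $L^1$-Wasserstein distance between the images of $\zeta$ and $\zeta'$ under $\Phi_k$.

Choose continuous functions $h_i:E\to[-1,1]$ such that $\dw(\zeta,\zeta'):=\sum_i2^{-i}|\int h_i\,d(\zeta-\zeta')|$ metrizes the weak topology. A variance bound gives
\begin{equation}\label{eq:ugc}
\ex^\nu[\dw(\hm_n,\nu)]\le n^{-1/2}\qquad\text{for all }\nu\in\cM_1 .
\end{equation}
Wasserstein convergence is weak convergence together with uniform integrability \cite[Theorem 7.12]{Villani}. Hence
\[
D(\zeta,\zeta'):=\dw(\zeta,\zeta')+\sum_{k=1}^\infty2^{-k}\big(\|\zeta-\zeta'\|_k\wedge1\big)
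\]
metrizes the $(\psi_k)$-weak topology. By the strong law of large numbers,
\begin{equation}\label{eq:slln}
D(\hm_n,\nu)\to0\quad\pr^\nu\text{-a.s.}\qquad\text{for all }\nu\in\Mpsi .
\end{equation}

An \emph{envelope} is a Borel function $\psi:E\to[0,\infty]$ such that $|\Phi_k|\le C_k\psi$ for all $k$, with constants $C_k\in(0,\infty)$. We fix one. If there are only finitely many different gauge functions, their maximum will serve; for the general case see Proposition \ref{prop:envelope}. For $B>0$ let
\[
\cW_B:=\{\nu\in\cM_1:\ t\,\nu[\psi>t]\le B\text{ for all }t>0\}.
\]

\begin{definition}
A set $M$ is \emph{of weak type at} $\mu\in M$ if $M\cap U\subseteq\cW_B$ for some $B>0$ and some weak neighborhood $U$ of $\mu$.
\end{definition}

\begin{definition}
Let $c\ge1$ and $t>0$. A \emph{$(c,t)$-weight} is a Borel function $w:E\to[0,c]$ with
\[
w=1\ \text{ on }\{\psi\le t\},\qquad w=0\ \text{ on }\{\psi>ct\}.
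\]
For $\nu\in\cM_1$, the set $\cK_{c,t}(\nu)$ of \emph{edge reweightings} of $\nu$ consists of the probability measures $w\nu/\int w\,d\nu$, where $w$ is a $(c,t)$-weight with $\int w\,d\nu>0$.
\end{definition}

Edge reweightings belong to $\Mpsi$. The simplest one is the truncation $\nu^t:=\nu[\,\cdot\mid\psi\le t]$. A sample of size $n$ from $\nu\in\cW_B$ reproduces $\nu$ where $\psi$ is much smaller than $n$, and it misses the region where $\psi$ is much larger than $n$. In between there are only a few observations, and their frequencies need not be close to their expectations. The next theorem makes this precise: a sample is very likely to be near some edge reweighting, and each edge reweighting is approximated with a probability that is bounded away from zero.

\begin{theorem}\label{thm:sampling}
Let $k\in\N$ and $B,\delta>0$.
\begin{itemize}
\item[\rm(i)] For every $\eps>0$ there are $c\ge1$, $a>0$ and $n_0\in\N$ such that
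\[
\pr^\nu\big[\dist_k(\hm_n,\cK_{c,an}(\nu))\le\delta\big]\ge1-\eps\qquad\text{for all }\nu\in\cW_B,\ n\ge n_0 .
\]
\item[\rm(ii)] For every $c\ge1$ there are $p,L,t_0>0$ such that
\[
\pr^\nu\big[\|\hm_{\lceil Lt\rceil}-\eta\|_k\le\delta\big]\ge p\qquad\text{for all }\nu\in\cW_B,\ t\ge t_0,\ \eta\in\cK_{c,t}(\nu).
\]
\end{itemize}
\end{theorem}

This suggests the sequences on which $T$ should be tested. Here and below, sequences need only be defined for large indices.

\begin{definition}
Let $\mu\in M\subseteq\cM$.
\begin{itemize}
\item[(a)] A sequence $(\eta_j)$ is an \emph{edge sequence} if $\eta_j\in\cK_{c,t_j}(\nu_j)$ for some fixed $c\ge1$, some $t_j\to\infty$, and some $\nu_j\in M$ with $\nu_j\to\mu$ weakly.
\item[(b)] A sequence $(\zeta_j)$ in $\Mpsi$ is \emph{admissible} if $\zeta_j\to\mu$ weakly and, for all $k\in\N$ and $\delta>0$, there is an edge sequence $(\eta_j)$ with $\limsup_j\|\zeta_j-\eta_j\|_k\le\delta$.
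\item[(c)] $T$ is \emph{$M$-stable at $\mu$} if, for any admissible sequences $(\zeta_j)$ and $(\zeta_j')$ in $\cM$ with $D(\zeta_j,\zeta_j')\to0$, the convergence $T(\zeta_j)\to T(\mu)$ implies $T(\zeta_j')\to T(\mu)$.
\end{itemize}
\end{definition}

A functional that is uniformly continuous for $D$ is $M$-stable at $\mu$ for all $M$ and $\mu$.

\begin{remark}\label{rem:admissible}
Admissibility passes to subsequences, and it passes from $(\zeta_j)$ to $(\zeta'_j)$ if $D(\zeta_j,\zeta_j')\to0$. Suppose that $M$ is of weak type at $\mu$, or that $\psi$ is finite. Then every sequence $(\nu_j)$ in $M$ with weak limit $\mu$ is admissible, since by dominated convergence we can choose $t_j\ge j$ with $D(\nu_j,\nu_j^{t_j})\le1/j$. Applying this to the constant sequence, we see that every sequence converging $(\psi_k)$-weakly to $\mu$ is admissible. Consequently, $M$-stability at $\mu$ implies $(\psi_k)$-weak continuity of $T$ at $\mu$, and by \eqref{eq:slln} also weak consistency at $\mu$. \exend
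\end{remark}

To handle fixed sample sizes we use a condition that goes back to \cite{Hampel}:
\begin{itemize}
\item[(A)] For every $n\in\N$, the map $\widehat t_n$ is continuous at $\mu^{\otimes n}$-almost every point of $E^n$.
\end{itemize}
It holds whenever $T$ is $(\psi_k)$-weakly continuous on $\mathfrak E$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $M\subseteq\cM$ be of weak type at $\mu\in M$, and assume {\rm(A)}. Consider the following conditions.
\begin{itemize}
\item[\rm(a)] $(\hT_n)$ is $M$-robust at $\mu$.
\item[\rm(b)] The convergence \eqref{eq:robust} holds along every admissible sequence in $\cM$.
\item[\rm(c)] $T(\zeta_j)\to T(\mu)$ for every admissible sequence $(\zeta_j)$ in $\cM$.
\end{itemize}
Then the following assertions hold.
\begin{itemize}
\item[\rm(i)] We always have {\rm(c)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(a)}. If $(\hT_n)$ is weakly consistent on $\cM$, then also {\rm(b)}$\Rightarrow${\rm(c)}.
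\item[\rm(ii)] If $T$ is $M$-stable at $\mu$, then {\rm(a)}, {\rm(b)} and {\rm(c)} are equivalent. If in addition $\cM=\Mpsi$, they are equivalent to
\begin{itemize}
\item[\rm(d)] $T(\eta_j)\to T(\mu)$ for every edge sequence $(\eta_j)$.
\end{itemize}
\end{itemize}
\end{theorem}

Condition (d) involves neither samples nor sample sizes. Since (c) implies stability, the theorem shows that (c) is equivalent to robustness and stability together. Thus stability is the weakest assumption under which (a) gives (c).

We turn to sets on which no tail bound is assumed. The symbol $\lim_{\nu\to\mu,\,t\to\infty}$, and likewise $\limsup$, refers to all sequences $t_j\to\infty$ and all sequences $(\nu_j)$ in $M$ with weak limit $\mu$.

\begin{definition}\label{def:sensitive}
$T$ is \emph{sensitive at $\mu$} if for every $\gamma>0$ there are $r\in\N$ and $\eps>0$ with the following property. Whenever $n\ge r$ and $x,y\in E^n$ satisfy
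\[
\psi(x_i)\le\gamma n/2\ \text{ and }\ \psi(y_i)\ge\gamma n\quad\text{for }i\le r,\qquad x_i=y_i\quad\text{for }i>r,
\]
at least one of $\widehat t_n(x)$ and $\widehat t_n(y)$ has distance at least $\eps$ from $T(\mu)$.
\end{definition}

\begin{corollary}\label{cor:feller}
Let $\cM=\Mpsi$, let the envelope $\psi$ be finite and continuous, and let $M\subseteq\cM$ be an arbitrary set containing $\mu$. Assume {\rm(A)}, and let $T$ be $M$-stable and sensitive at $\mu$. Then $(\hT_n)$ is $M$-robust at $\mu$ if and only if
\begin{equation}\label{eq:feller}
\lim_{\nu\to\mu,\,t\to\infty}t\,\nu[\psi>t]=0\qquad\text{and}\qquad\lim_{\nu\to\mu,\,t\to\infty}T(\nu^t)=T(\mu).
\end{equation}
The ``if'' part holds without sensitivity.
\end{corollary}

For the mean on $\R$, \eqref{eq:feller} is the locally uniform form of the classical conditions of Kolmogorov and Feller for the weak law of large numbers \cite{Feller,GK}. The corollary extends these conditions to nonlinear functionals.

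\section{Examples of sets of weak type}\label{sec:sets}

The tail bound can be checked for one gauge function at a time.

\begin{proposition}\label{prop:envelope}
Let $M\subseteq\Mpsi$, and let $B_1,B_2,\ldots$ be positive numbers.
\begin{itemize}
\item[\rm(i)] If $t\,\nu[\psi_k>t]\le B_k$ for all $\nu\in M$, $t>0$ and $k\in\N$, then $M\subseteq\cW_1$ for some envelope.
\item[\rm(ii)] If $\int\psi_k\,d\nu\le B_k$ for all $\nu\in M$ and $k\in\N$, then $\sup_{\nu\in M}\int\psi\,d\nu\le1$ for some envelope $\psi$. In particular, $M\subseteq\cW_1$.
\end{itemize}
\end{proposition}

\begin{proof}
In (i) take $\psi:=\sup_k2^{-k}\psi_k/B_k$. Then $\nu[\psi>t]\le\sum_k\nu[\psi_k>2^kB_kt]\le1/t$. In (ii) replace the supremum by a sum.
\end{proof}

Robustness at $\mu$ is tested on the subsets $\{\mu,\nu_1,\nu_2,\dots\}$ of $M$ with $\nu_j\to\mu$ weakly. So it is enough to have these bounds on each such subset, and the envelope may depend on the subset.

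\begin{remark}
Theorem \ref{thm:main} contains (I) and (II). Let $\nu_j\to\mu$ weakly within a w-set, and put $M:=\{\mu,\nu_1,\nu_2,\dots\}$. Then $M$ is uniformly integrating, so Proposition \ref{prop:envelope}(ii) applies. By Lemma \ref{lem:normal} below, every edge sequence converges weakly to $\mu$, and its terms are eventually bounded by a fixed multiple of members of $M$. It therefore converges $(\psi_k)$-weakly. Hence the admissible sequences are exactly those that converge $(\psi_k)$-weakly to $\mu$, and (c) says that $T$ is $(\psi_k)$-weakly continuous at $\mu$. Now (c)$\Rightarrow$(a) gives (I). Moreover (b)$\Rightarrow$(c) gives (II), because a $(\psi_k)$-weakly convergent sequence and its limit form a compact set, and thus a w-set.

Theorem 2.6(i) of \cite{KSZ} also states a version of (I) that assumes continuity only at the points of the w-set. The argument above proves this version under (A), and some such assumption is needed. Indeed, let $E=\R$ and $\psi_k\equiv1$, and let $T$ be the indicator function of $\{\delta_0\}$. Then $T$ is continuous at each of the measures $(\delta_a+\delta_1)/2$, $a\in[0,1]$, but the law of $\hT_1$ jumps at $a=0$. \exend
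\end{remark}

The constant $B$ in the definition of $\cW_B$ cannot be replaced by any function of $t$ that tends to infinity, even for Lipschitz functionals.

\begin{example}\label{ex:weaktype}
Let $E=[0,\infty)$ and $\psi_k(x)=\psi(x)=x$. Take integers $n_j\ge2$, $j\ge3$, with $n_{j+1}\ge8n_j$. Let $u_j$ be the uniform distribution on $I_j:=[jn_j,2jn_j]$, and put
\[
\nu_j:=(1-n_j^{-1})\delta_0+n_j^{-1}u_j,\qquad\mu:=\delta_0,\qquad M:=\{\mu,\nu_3,\nu_4,\dots\}.
\]
The number $t\,\nu_j[\psi>t]$ is at most $1$ for $t\le n_j$ and at most $2j$ for all $t$. So its supremum over $j$ grows as slowly in $t$ as we please if $(n_j)$ grows fast enough. Let $\Xi$ be the set of all measures $\xi=(1-n_i^{-1})\delta_0+n_i^{-1}\delta_x$ with $i\ge3$ and $x\in I_i$, and define the $1$-Lipschitz functional
\[
T(\zeta):=\big(1-\dist_1(\zeta,\Xi)\big)^+ .
\]
For such a $\xi$, the function $f(y):=(2n_i-|y-x|)^+$ has $\int f\,d\xi=2$. It vanishes at $0$ and on every $I_j$ with $j\ne i$. Any $\eta\in\cK_{c,t}(\nu_j)$ has Lebesgue density at most $2c/(jn_j^2)$ on $I_j$, so $\int f\,d\eta\le8c/j$. Hence $T(\mu)=0$, and $T(\eta)=0$ once $j\ge8c$. Thus (d) holds, and by the Lipschitz property so does (c). But under $\pr^{\nu_j}$ we have $\hm_{n_j}\in\Xi$, and so $\hT_{n_j}=1$, with probability $(1-1/n_j)^{n_j-1}\ge1/e$. Therefore (a) fails. \exend
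\end{example}

\section{Examples of stable functionals $T$}\label{sec:functionals}

We verify stability for functionals from the two families studied in \cite{KSZ}, and we make the criterion explicit. First we note that continuity cannot replace stability in Theorem \ref{thm:main}(ii).

\begin{example}\label{ex:stable}
Let $E=[0,\infty)$ and $\psi_k(x)=\psi(x)=x$. The functional $T(\zeta):=\int x\dist(x,\mathbb Z)\,\zeta(dx)$ is $(\psi_k)$-weakly continuous. Let $M$ consist of $\mu=\delta_0$ and the measures $(1-1/j)\delta_0+\delta_j/j$, $j\in\N$. Then $M\subseteq\cW_1$, and (a) holds because $\hT_n=0$ almost surely under each member of $M$. Moving the atom from $j$ to $j+1/2$ produces an admissible sequence along which $T$ tends to $1/2$. So (c) fails. \exend
\end{example}

\subsection{Maximum likelihood functionals}

Let $\Theta\subseteq\R^d$ be open and convex, and let $f_\theta$, $\theta\in\Theta$, be positive densities on $E$. As in \cite[Section 4.1]{KSZ}, assume that $\ell_\theta(x):=\log f_\theta(x)$ is continuous in $x$ and concave in $\theta$. Let $T:\cM\to\Theta$ be a maximum likelihood functional. This means that, for each $\zeta\in\cM$, all $\ell_\theta$ are $\zeta$-integrable and $T(\zeta)$ maximizes $\cL_\zeta(\theta):=\int\ell_\theta\,d\zeta$.

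Fix $\mu\in M\subseteq\cM$, put $\theta_0:=T(\mu)$, and let $\theta_1,\theta_2,\dots$ be dense in $\Theta$. As gauge functions we take the positive and negative parts of the $\ell_{\theta_i}$, $i\ge0$. Let $g_i:=\log(f_{\theta_i}/f_{\theta_0})$.

\begin{theorem}\label{thm:mle}
Let $\psi$ be an envelope with $\sup_{\nu\in M}\int\psi\,d\nu<\infty$. Assume {\rm(A)}, and let $\cL_\mu$ be strictly concave near $\theta_0$. Then $T$ is $M$-stable at $\mu$. Moreover, $(\hT_n)$ is $M$-robust at $\mu$ if and only if, for every $i\in\N$,
\begin{equation}\label{eq:mle}
\lim_{\nu\to\mu,\,t\to\infty}t\,\nu[g_i>t]=0\qquad\text{and}\qquad\limsup_{\nu\to\mu,\,t\to\infty}\int_{\{\psi\le t\}}g_i\,d\nu\le0 .
\end{equation}
\end{theorem}

The first condition restricts only the upper tail of the log-likelihood ratio. Outliers are therefore harmless as long as they do not favor another parameter over $\theta_0$. The proof does not use that the $f_\theta$ integrate to one, so the theorem holds for M-functionals with concave criterion functions as well.

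\begin{example}
Let $E=\R^2$ and $f_\theta(u,v)=\varphi(u)\varphi(v-\theta u)$, $\theta\in\R$, where $\varphi$ is the standard normal density. On the laws with finite second moments, take the least squares slope $T(\zeta)=\int uv\,d\zeta/\int u^2\,d\zeta$, with $0/0:=0$, and the envelope $\psi=1+u^2+v^2$. Let $\mu$ have density $f_{\theta_0}$, fix $\beta\in\R$, and let $M$ consist of $\mu$ and the measures
\[
\nu_j:=(1-j^{-2})\mu+j^{-2}\delta_{(j,\beta j)},\qquad j\ge2 .
\]
This is never a w-set for our gauge functions, but Theorem \ref{thm:mle} applies. We have $g_i(j,\beta j)=\frac{j^2}2\big((\beta-\theta_0)^2-(\beta-\theta_i)^2\big)$. If $\beta=\theta_0$, this is nonpositive, and \eqref{eq:mle} follows from $g_i\in L^1(\mu)$ and $\int g_i\,d\mu\le0$. If $\beta\neq\theta_0$, the first condition fails for $\theta_i$ close to $\beta$. So $(\hT_n)$ is $M$-robust at $\mu$ exactly when the outliers lie on the regression line. Since $t\,\nu[\psi>t]$ does not tend to zero here, the example also shows that the ``only if'' part of Corollary \ref{cor:feller} needs sensitivity. \exend
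\end{example}

\subsection{Risk functionals}\label{sec:risk}

Let $E=\R$, and let $\Psi:[0,\infty)\to[0,\infty)$ be convex, nondecreasing and unbounded, with $\Psi(0)=0$. On an atomless probability space consider the Orlicz heart $H^\Psi:=\{Y:\ex[\Psi(k|Y|)]<\infty\text{ for all }k\in\N\}$. It is a Banach lattice for the norm $\|Y\|_\Psi:=\inf\{a>0:\ex[\Psi(|Y|/a)]\le1\}$.

We regard random variables as losses, which reverses the sign convention of \cite{KSZ}. By a \emph{coherent risk measure} we mean a nondecreasing, convex and positively homogeneous map $\rho:H^\Psi\to\R$. If $\rho$ is law-invariant, it defines a functional $T=\cR_\rho$ through $\cR_\rho(\pr\circ Y^{-1}):=\rho(Y)$. Its domain is $\Mpsi$ for the gauge functions
\[
\psi_{2k-1}(x):=\Psi(kx^+),\qquad\psi_{2k}(x):=\Psi(kx^-).
\]
Continuity of $\cR_\rho$ was proved in \cite[Section 4.2]{KSZ} by a quantile coupling. The same coupling gives uniform continuity.

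\begin{proposition}\label{prop:risk}
For every law-invariant coherent risk measure $\rho$ on $H^\Psi$, the functional $\cR_\rho$ is uniformly continuous for $D$. Hence, if $M$ is of weak type at $\mu$, then $(\hT_n)$ is $M$-robust at $\mu$ if and only if $\cR_\rho(\eta_j)\to\cR_\rho(\mu)$ for every edge sequence $(\eta_j)$.
\end{proposition}

\begin{proof}
A real-valued monotone convex function on a Banach lattice is continuous \cite[Proposition 3.1]{RS}. Being sublinear, $\rho$ is thus Lipschitz continuous for $\|\cdot\|_\Psi$. Let $\|\zeta-\zeta'\|_{2k}\le1$, and put $X:=F_\zeta^\leftarrow(U)$ and $Y:=F_{\zeta'}^\leftarrow(U)$ with $U$ uniform on $(0,1)$. The function $\Psi$ is superadditive, and comonotone couplings on $\R$ attain the Wasserstein distance. Therefore
\[
\ex\big[\Psi(k|X^\pm-Y^\pm|)\big]\le\ex\big|\Psi(kX^\pm)-\Psi(kY^\pm)\big|\le\|\zeta-\zeta'\|_{2k}\le1 .
\]
So $\|X-Y\|_\Psi\le2/k$, which proves uniform continuity. Now apply Theorem \ref{thm:main}(ii).
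\end{proof}

For two classes of risk measures we can describe all sets of robustness.

\begin{theorem}\label{thm:risk}
Let $\rho$ be a law-invariant coherent risk measure on $L^p$, $1\le p<\infty$, and let $\kappa>0$. Let $M$ be any set of laws with finite $p$-th moments, and let $\mu\in M$.
\begin{itemize}
\item[\rm(i)] Suppose that $\rho(\one_A)\ge\kappa\,\pr[A]^{1/p}$ for all events $A$, and that all members of $M$ are concentrated on $[0,\infty)$. Then $(\hT_n)$ is $M$-robust at $\mu$ if and only if $\cR_\rho|_M$ is weakly continuous at $\mu$ and
\begin{equation}\label{eq:riskTail}
\lim_{\nu\to\mu,\,s\to\infty}s^p\,\nu[|x|>s]=0 .
\end{equation}
\item[\rm(ii)] Suppose that $p=1$ and $\rho(Y+Z)\ge\rho(Y)+\kappa\,\ex[Z]$ for all $Y,Z\in L^1$ with $Z\ge0$. Then $(\hT_n)$ is $M$-robust at $\mu$ if and only if \eqref{eq:riskTail} holds and
\[
\lim_{\nu\to\mu,\,s\to\infty}\cR_\rho\big(\nu[\,\cdot\mid|x|\le s]\big)=\cR_\rho(\mu).
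\]
\end{itemize}
\end{theorem}

Part (i) applies to the semideviation risk measure $\ex[Y]+a\|(Y-\ex[Y])^+\|_{L^p}$, $a\in(0,1]$, and to every law-invariant coherent risk measure on $L^p$ that dominates it. Indeed, its value at an indicator of probability $q$ is $q+a(1-q)q^{1/p}\ge aq^{1/p}/2$. Part (ii) applies to $\kappa\,\ex[\cdot]+(1-\kappa)\rho'$ for any $\kappa\in(0,1]$ and any law-invariant coherent risk measure $\rho'$ on $L^1$.

\begin{example}
We return to Example \ref{ex:intro}, to which Theorem \ref{thm:risk}(i) applies with $p=2$. The masses and first moments of $\sigma_j$ and $\tau_j$ tend to zero, and their second moments equal $1/10$. So along both sequences $T$ tends to
\[
\max\Big\{1,\ \tfrac12+\sqrt{\tfrac18+\tfrac1{10}}\Big\}=1=T(\mu).
\]
All points of $M'$ and $M''$ other than $\mu$ are isolated. Hence $T$ is weakly continuous on both sets, and robustness is in question only at $\mu$. For $s=2^{j-1}$ we have $s^2\sigma_j[(s,\infty)]=1/40$, so robustness fails on $M'$. On the other hand,
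\[
s^2\tau_j[(s,\infty)]\le\frac1{10j}\sum_{i:\,2^i>s}s^24^{-i}\le\frac1j\qquad\text{for all }s>0,
\]
so $(\hT_n)$ is robust on $M''$.

Finally, suppose that $M''$ is a w-set for some gauge functions $(\widetilde\psi_k)$. Then it is uniformly integrating for them. The measures $\mu_{2\tau_j}$ belong to $\mathfrak E$, converge weakly to $\mu$, and satisfy $\mu_{2\tau_j}\le2\mu_{\tau_j}$. So they converge $(\widetilde\psi_k)$-weakly to $\mu$. But $T(\mu_{2\tau_j})\to\frac12+\sqrt{1/8+1/5}>1$. Thus $T$ is not $(\widetilde\psi_k)$-weakly continuous at $\mu$ on any domain containing $\mathfrak E$, and \cite[Theorem 2.6]{KSZ} does not apply. \exend
\end{example}

\section{Proofs of results from Section \ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:sampling}}

Fix $k$, and put $Z:=\Phi_k/C_k$ and $\|\cdot\|:=\|\cdot\|_k/C_k$. It suffices to prove the theorem for $\|\cdot\|$. We have $|Z|\le\psi$, and $\|\sigma\|$ is the supremum of $|\int f(Z)\,d\sigma|$ over all $1$-Lipschitz $f$ with $f(0)=0$. In particular, $\|\sigma\|\le\int\psi\,d|\sigma|$. The random seminorms and distances below are measurable, because they are Lipschitz functions of the vectors $\one_S(x_i)Z(x_i)$ for suitable Borel sets $S$.

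\begin{lemma}\label{lem:cells}
Let $s>0$ and $N\in\N$, and let $S\subseteq\{\psi\le s\}$ be a Borel set. There is a partition of $S$ into at most $N^k$ Borel sets $A$, called cells, such that all finite measures $\alpha,\alpha'$ satisfy
\[
\|\one_S(\alpha-\alpha')\|\le\frac sN\big(\alpha[S]+\alpha'[S]\big)+s\sum_A\big|\alpha[A]-\alpha'[A]\big| .
\]
\end{lemma}

\begin{proof}
Split $[0,s]^k$ into $N^k$ disjoint cubes of side $s/N$, and take their preimages under $Z$ in $S$. If $z_A$ is a point of the cube belonging to $A$, then $|f(Z)-f(z_A)|\le s/N$ on $A$, and $|f(z_A)|\le s$.
\end{proof}

\begin{lemma}\label{lem:bulk}
Let $\lambda:=1/(k+2)$. There is a constant $K_B$, depending only on $k$ and $B$, such that
\[
\ex^\nu\big\|\one_{\{\psi\le t\}}(\hm_n-\nu)\big\|\le K_B\,(t/n)^\lambda\qquad\text{for all }\nu\in\cW_B,\ 0<t\le n .
\]
\end{lemma}

\begin{proof}
Consider a shell $S=\{s/2<\psi\le s\}$ with $u:=s/n\le1$. We have $\nu[S]\le2B/s$. Apply Lemma \ref{lem:cells} with $N:=\lceil u^{-\lambda}\rceil\le2u^{-\lambda}$. Since $\ex^\nu|\hm_n[A]-\nu[A]|\le(\nu[A]/n)^{1/2}$, the Cauchy--Schwarz inequality gives
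\[
\ex^\nu\|\one_S(\hm_n-\nu)\|\le\frac{4B}N+\big(2BN^ku\big)^{1/2}\le\big(4B+(2^{k+1}B)^{1/2}\big)u^\lambda ,
\]
where we used $1-k\lambda=2\lambda$. Now sum over $s=2^{-i}t$, $i\ge0$. The set $\{\psi=0\}$ contributes nothing, because $f(Z)=0$ there.
\end{proof}

For $\nu\in\cW_B$ and $s\ge1$ we have
\begin{equation}\label{eq:log}
\int_{\{\psi\le s\}}\psi\,d\nu\le\int_0^s\nu[\psi>u]\,du\le1+B\log s .
\end{equation}
It follows that the normalization of an edge reweighting is negligible.

\begin{lemma}\label{lem:normal}
Let $\nu\in\cW_B$, $c\ge1$ and $t\ge\max\{1,2cB\}$. Let $w$ be a $(c,t)$-weight and $\eta:=w\nu/\int w\,d\nu$. Then
\[
\int|w-1|\,d\nu\le\frac{cB}t,\qquad\eta\le2c\nu,\qquad\|\eta-w\nu\|\le\frac{2c^2B}t\big(1+B\log(ct)\big).
\]
In particular, if $M$ is of weak type at $\mu$, then every edge sequence converges weakly to $\mu$ and is admissible.
\end{lemma}

\begin{proof}
The first bound follows from $|w-1|\le c\one_{\{\psi>t\}}$. So $m:=\int w\,d\nu$ satisfies $m\ge1/2$ and $|1/m-1|\le2cB/t$. This gives the second bound, and together with \eqref{eq:log} the third. It also shows that the total variation distance between $\eta$ and $\nu$ is $O(1/t)$ for fixed $c$ and $B$, which yields the last assertion.
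\end{proof}

\paragraph{Proof of part (i).}
Choose $a\in(0,1]$ with $K_Ba^\lambda\le\eps\delta/12$, and set
\[
b:=\max\Big\{1,\frac{4B}\eps\Big\},\quad r:=\frac{4B}{a\eps},\quad N:=\Big\lceil\frac{6rb}\delta\Big\rceil,\quad\vartheta:=\frac{\eps}{4N^k},\quad c:=\max\Big\{\frac ba,\frac r\vartheta\Big\}.
\]
Let $\nu\in\cW_B$ and $n\in\N$. Partition $S:=\{an<\psi\le bn\}$ by Lemma \ref{lem:cells} with $s=bn$. By Lemma \ref{lem:bulk} and Markov's inequality, each of the following statements about the first $n$ observations fails with $\pr^\nu$-probability at most $\eps/4$:
\begin{enumerate}
\item $\|\one_{\{\psi\le an\}}(\hm_n-\nu)\|\le\delta/3$.
\item No observation lies in $\{\psi>bn\}$.
\item At most $r$ observations lie in $S$.
\item No observation lies in a cell $A$ with $n\nu[A]<\vartheta$.
\end{enumerate}
For the last three statements, note that the expected numbers of observations in question are at most $B/b$, $B/a$ and $N^k\vartheta$.

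Suppose that all four statements hold. Put $w:=1$ on $\{\psi\le an\}$, put $w:=\hm_n[A]/\nu[A]$ on each cell $A$ that contains an observation, and put $w:=0$ elsewhere. On the cells we have $w\le r/\vartheta$, so $w$ is a $(c,an)$-weight. The measures $\hm_n$ and $w\nu$ give the same mass to every cell. Thus Lemma \ref{lem:cells} yields $\|\one_S(\hm_n-w\nu)\|\le2rb/N\le\delta/3$, and so $\|\hm_n-w\nu\|\le2\delta/3$. By Lemma \ref{lem:normal}, normalizing $w\nu$ costs at most $\delta/3$ once $n$ exceeds a bound that does not depend on $\nu$. \qed

\paragraph{Proof of part (ii).}
Choose first $N\in\N$ and then $L\ge2$ such that
\[
\frac{2c^2B}N\le\frac\delta4,\qquad\frac{cN^k}L\le\frac\delta4,\qquad K_{2B}\Big(\frac2L\Big)^\lambda\le\frac\delta8 .
\]
Put $r_0:=2LcB$. Let $t\ge\max\{1,4cB\}$ and $n:=\lceil Lt\rceil$, so that $2r_0\le n\le2Lt$. Let $\nu\in\cW_B$, and let $\eta\in\cK_{c,t}(\nu)$ have weight $w$. Partition $S:=\{t<\psi\le ct\}$ by Lemma \ref{lem:cells} with $s=ct$, and put
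\[
r_A:=\big\lfloor n\,(w\nu)[A]\big\rfloor,\qquad r:=\sum_Ar_A .
\]
Then $r/n\le(w\nu)[S]\le cB/t$, so $r\le r_0\le n/2$. Moreover $n\nu[A]\ge r_A/c$, since $w\le c$.

Let $G$ be the event that each cell $A$ contains exactly $r_A$ of the first $n$ observations and that the other $n-r$ lie in $\{\psi\le t\}$. By the multinomial formula,
\begin{align*}
\pr^\nu[G]&=\frac{n!}{(n-r)!}\,\nu[\psi\le t]^{n-r}\prod_{A:\,r_A\ge1}\frac{\nu[A]^{r_A}}{r_A!}\\
&\ge\Big(1-\frac Bt\Big)^n\prod_{A:\,r_A\ge1}\Big(\frac{n\nu[A]}{2r_A}\Big)^{r_A}\ \ge\ e^{-4LB}(2c)^{-r_0}=:2p .
\end{align*}
Here we used $1-u\ge e^{-2u}$ for $u\in[0,1/2]$. On $G$, Lemma \ref{lem:cells} gives
\[
\|\one_S(\hm_n-w\nu)\|\le\frac{ct}N\cdot\frac{2cB}t+\frac{ctN^k}n\le\frac\delta2 .
\]

Given $G$, the empirical measure $\hm'$ of the observations in $\{\psi\le t\}$ is distributed as that of an i.i.d.\ sample of size $n-r$ from $\nu^t$. We have $\nu^t\in\cW_{2B}$ and $t/(n-r)\le2/L\le1$. By Lemma \ref{lem:bulk} and Markov's inequality, $\|\hm'-\nu^t\|\le\delta/4$ with conditional probability at least $1/2$. On $G$,
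\[
\one_{\{\psi\le t\}}(\hm_n-w\nu)=\Big(1-\frac rn\Big)(\hm'-\nu^t)+\Big(\nu[\psi>t]-\frac rn\Big)\nu^t .
\]
By \eqref{eq:log}, the last term has seminorm at most $(cB/t)(1+2B\log t)$. By Lemma \ref{lem:normal}, the sum of this bound and $\|\eta-w\nu\|$ is at most $\delta/4$ for $t\ge t_0$, with $t_0$ independent of $\nu$ and $w$. On $G$, neither $\hm_n$ nor $w\nu$ charges $\{\psi>ct\}$. Altogether, $\|\hm_n-\eta\|\le\delta$ with probability at least $p$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Proof of part (i)}

We first extend Theorem \ref{thm:sampling}(i) to samples from an admissible sequence.

\begin{lemma}\label{lem:iterate}
Let $M$ be of weak type at $\mu$, let $(\zeta_j)$ be admissible, and let $n_j\to\infty$. For all $k\in\N$ and $\delta,\eps>0$ there are $c\ge1$, $t_j\to\infty$, and $\nu_j\in M$ with $\nu_j\to\mu$ weakly, such that
\[
\pr^{\zeta_j}\big[\dist_k(\hm_{n_j},\cK_{c,t_j}(\nu_j))\le\delta\big]\ge1-\eps\qquad\text{for all large }j .
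\]
\end{lemma}

\begin{proof}
Take an edge sequence $\eta_j\in\cK_{c',t_j'}(\nu_j)$ with $\|\zeta_j-\eta_j\|_k<\delta\eps/4$ for large $j$. For some $B$ and all large $j$ we have $\nu_j\in\cW_B$, and thus $\eta_j\in\cW_{2c'B}$ by Lemma \ref{lem:normal}. Theorem \ref{thm:sampling}(i) provides $c''$ and $a$ such that
\[
\pr^{\eta_j}\big[\dist_k(\hm_{n_j},\cK_{c'',an_j}(\eta_j))\le\delta/2\big]\ge1-\eps/2\qquad\text{for all large }j .
\]
The product of a $(c',t')$-weight and a $(c'',t'')$-weight is a $(c'c'',t'\wedge t'')$-weight. Hence $\cK_{c'',an_j}(\eta_j)\subseteq\cK_{c,t_j}(\nu_j)$ for $c:=c'c''$ and $t_j:=t_j'\wedge an_j$.

It remains to replace $\pr^{\eta_j}$ by $\pr^{\zeta_j}$. The quantity $\dist_k(\hm_{n_j},\cK_{c,t_j}(\nu_j))$ is a function $H$ of the vectors $z_i=\Phi_k(x_i)$, $i\le n_j$, and $|H(z)-H(z')|\le n_j^{-1}\sum_i|z_i-z_i'|$. By the Kantorovich--Rubinstein theorem there are i.i.d.\ pairs $(V_i,V_i')$ with marginals $\zeta_j\circ\Phi_k^{-1}$ and $\eta_j\circ\Phi_k^{-1}$ and with $\ex|V_i-V_i'|\le\delta\eps/4$. By Markov's inequality, $|H(V)-H(V')|>\delta/2$ has probability at most $\eps/2$. The assertion follows.
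\end{proof}

\noindent(c)$\Rightarrow$(b): We claim that, for every admissible sequence $(\zeta_j)$ and all $n_j\to\infty$,
\begin{equation}\label{eq:uniform}
\pr^{\zeta_j}\big[d_\Sigma(\hT_{n_j},T(\mu))>\eps\big]\longrightarrow0\qquad\text{for every }\eps>0 .
\end{equation}
If not, then after passing to a subsequence and decreasing $\eps$ we may assume that all these probabilities are at least $\eps$. Fix $m\in\N$. By Lemma \ref{lem:iterate}, by \eqref{eq:ugc}, and since $\zeta_j\to\mu$ weakly, there are $c_m\ge1$, levels $t_{j,m}\to\infty$, measures $\nu_{j,m}\to\mu$ in $M$ (both as $j\to\infty$), and an index $j_m$ such that the event
\[
G_{j,m}:=\Big\{\dist_m\big(\hm_{n_j},\cK_{c_m,t_{j,m}}(\nu_{j,m})\big)<\frac1m,\quad\dw(\hm_{n_j},\mu)<\frac1m\Big\}
\]
has $\pr^{\zeta_j}$-probability at least $1-2^{-m-1}\eps$ for all $j\ge j_m$. For fixed $j$, the intersection of the events $G_{j,m}$ over all $m$ with $j_m\le j$ has probability at least $1-\eps/2$. It therefore meets the event in \eqref{eq:uniform}. Choose a sample in both events, and let $\xi_j\in\mathfrak E$ be its empirical measure. By construction $(\xi_j)$ is an admissible sequence in $\cM$, and $d_\Sigma(T(\xi_j),T(\mu))>\eps$ for all $j$. This contradicts (c) and proves \eqref{eq:uniform}.

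Now suppose that (b) fails. Then there are an admissible sequence $(\zeta_j)$, integers $n_j$ and $\eps>0$ with
\begin{equation}\label{eq:fail}
\pi\big(\pr^{\zeta_j}\circ\hT_{n_j}^{-1},\pr^\mu\circ\hT_{n_j}^{-1}\big)>\eps\qquad\text{for all }j .
\end{equation}
We may assume that either $n_j=n$ is constant or $n_j\to\infty$. In the first case $\zeta_j^{\otimes n}\to\mu^{\otimes n}$ weakly, so (A) and the continuous mapping theorem contradict \eqref{eq:fail}. In the second case apply \eqref{eq:uniform} to $(\zeta_j)$ and to the constant sequence $\mu$, which is admissible by Remark \ref{rem:admissible}. Both laws in \eqref{eq:fail} then converge weakly to $\delta_{T(\mu)}$, which is again a contradiction.

\medskip
\noindent(b)$\Rightarrow$(a): Sequences in $M$ with weak limit $\mu$ are admissible by Remark \ref{rem:admissible}.

\medskip
\noindent(b)$\Rightarrow$(c): We use the argument of Hampel and Cuevas \cite{Hampel,Cuevas}. By weak consistency on $\cM$,
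\[
d_\Sigma(T(\zeta_j),T(\mu))\wedge1=\pi\big(\delta_{T(\zeta_j)},\delta_{T(\mu)}\big)=\lim_{n\to\infty}\pi\big(\pr^{\zeta_j}\circ\hT_n^{-1},\pr^\mu\circ\hT_n^{-1}\big),
\]
and the right-hand side tends to zero as $j\to\infty$ by (b). \qed

\subsubsection{Proof of part (ii)}

Let $T$ be $M$-stable at $\mu$, and let $(\zeta_j)$ be an admissible sequence in $\cM$. To prove $T(\zeta_j)\to T(\mu)$ it suffices to find, for each $m\in\N$ and all sufficiently large $j$, some $\xi_{j,m}\in\cM$ with
\begin{equation}\label{eq:diag}
\|\xi_{j,m}-\zeta_j\|_m\le\frac1m,\qquad\dw(\xi_{j,m},\mu)\le\frac1m,\qquad d_\Sigma(T(\xi_{j,m}),T(\mu))\le\frac1m .
\end{equation}
Indeed, if $m(j)\to\infty$ slowly enough, then $\xi_j:=\xi_{j,m(j)}$ is defined for large $j$ and satisfies $D(\xi_j,\zeta_j)\to0$ and $T(\xi_j)\to T(\mu)$. So $(\xi_j)$ is admissible, and stability yields $T(\zeta_j)\to T(\mu)$.

\medskip
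\noindent(a)$\Rightarrow$(c): By Remark \ref{rem:admissible}, $(\hT_n)$ is weakly consistent at $\mu$. Together with (a) and the triangle inequality for $\pi$, this gives
\begin{equation}\label{eq:U}
\pr^{\nu_j}\circ\hT_{n_j}^{-1}\longrightarrow\delta_{T(\mu)}\ \text{ weakly}\qquad\text{whenever }\nu_j\to\mu\text{ weakly in }M\text{ and }n_j\to\infty .
\end{equation}
Fix $m$, and choose an edge sequence $\eta_j\in\cK_{c,t_j}(\nu_j)$ with $\|\zeta_j-\eta_j\|_m\le1/(2m)$ for large $j$. By Theorem \ref{thm:sampling}(ii) there are $p>0$ and integers $n_j\to\infty$ such that
\[
\pr^{\nu_j}\big[\|\hm_{n_j}-\eta_j\|_m\le1/(2m)\big]\ge p\qquad\text{for all large }j .
\]
By \eqref{eq:ugc} and \eqref{eq:U}, the $\pr^{\nu_j}$-probability that both $\dw(\hm_{n_j},\mu)\le1/m$ and $d_\Sigma(\hT_{n_j},T(\mu))\le1/m$ tends to one. So for large $j$ some sample satisfies all three inequalities. Its empirical measure is a valid choice of $\xi_{j,m}$ in \eqref{eq:diag}. In view of part (i), conditions (a), (b) and (c) are thus equivalent.

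\medskip
\noindent(c)$\Leftrightarrow$(d): Let $\cM=\Mpsi$. Edge sequences are admissible by Lemma \ref{lem:normal}, so (c) implies (d). Conversely, under (d) the edge sequence chosen above satisfies \eqref{eq:diag} with $\xi_{j,m}:=\eta_j$ for large $j$. \qed

\subsection{Proof of Corollary \ref{cor:feller}}

Assume first that the left-hand condition in \eqref{eq:feller} holds. Then there are a weak neighborhood $U$ of $\mu$ and $t_0\ge1$ such that $t\,\nu[\psi>t]\le1$ for all $\nu\in M\cap U$ and $t\ge t_0$. So $M\cap U\subseteq\cW_{t_0}$, and Theorem \ref{thm:main} applies. For an edge sequence $\eta_j\in\cK_{c,t_j}(\nu_j)$, Lemma \ref{lem:normal}, applied to $\eta_j$ and to $\nu_j^{t_j}$, gives
\[
\|\eta_j-\nu_j^{t_j}\|_k\le C_k\,c^2\,t_j\,\nu_j[\psi>t_j]+o(1)\longrightarrow0\qquad\text{for every }k .
\]
Both sequences converge weakly to $\mu$, so $D(\eta_j,\nu_j^{t_j})\to0$. By stability, condition (d) is equivalent to the right-hand condition in \eqref{eq:feller}.

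It remains to show that robustness implies the left-hand condition. By Remark \ref{rem:admissible} with finite $\psi$, robustness and stability again give \eqref{eq:U}. Suppose that there are $\gamma>0$, $t_j\to\infty$ and $\nu_j\to\mu$ in $M$ such that $q_j:=\nu_j[\psi>t_j]\ge\gamma/t_j$. Since $\psi$ is continuous, the laws $\nu_j\circ\psi^{-1}$ are tight, and so $q_j\to0$. Put $n_j:=\lfloor1/q_j\rfloor$. Then $n_j\to\infty$ and $\gamma n_j\le t_j$. Take $r$ and $\eps$ from Definition \ref{def:sensitive}.

Let $N_j$ be the number of the first $n_j$ observations that lie in $\{\psi>t_j\}$. Under $\pr^{\nu_j}$ it is asymptotically Poisson distributed with mean one. So the events $\{N_j=0\}$ and $\{N_j=r\}$ have probabilities with positive limits. Let $X^j$ be an i.i.d.\ sample of size $n_j$ from $\nu_j^{t_j}$. Obtain $Y^j$ from it by replacing the first $r$ entries with independent draws from $\nu_j[\,\cdot\mid\psi>t_j]$. Since $\widehat t_{n_j}$ is symmetric, $\widehat t_{n_j}(X^j)$ and $\widehat t_{n_j}(Y^j)$ have the conditional laws of $\hT_{n_j}$ given $N_j=0$ and given $N_j=r$, respectively. By \eqref{eq:U}, both converge to $T(\mu)$ in probability.

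For $i\le r$ we have $\psi(Y_i^j)>t_j\ge\gamma n_j$. By tightness, $\max_{i\le r}\psi(X_i^j)\le\gamma n_j/2$ with probability tending to one. For large $j$, some realization of $(X^j,Y^j)$ therefore contradicts sensitivity. \qed

\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Theorem \ref{thm:mle}}

Let $B>0$ bound $\int\psi\,d\nu$ on $M$, so that $M\subseteq\cW_B$.

\medskip
\noindent\emph{Step 1.} We show that an admissible sequence $(\zeta_j)$ in $\cM$ satisfies $T(\zeta_j)\to\theta_0$ if and only if
\begin{equation}\label{eq:star}
\limsup_{j\to\infty}\int g_i\,d\zeta_j\le0\qquad\text{for all }i\in\N .
\end{equation}
By Lemma \ref{lem:normal}, the integrals of each gauge function are bounded along every edge sequence, and hence along $(\zeta_j)$. So the finite concave functions $\cL_{\zeta_j}$ are pointwise bounded on a dense subset of the open convex set $\Theta$. By \cite[Theorem 10.9]{Rockafellar}, each subsequence of such a sequence has a further subsequence that converges locally uniformly to a finite concave function. By the subsequence principle we may thus assume that $\cL_{\zeta_j}\to\cL$ locally uniformly. Then \eqref{eq:star} says that $\theta_0$ maximizes the continuous function $\cL$.

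If $T(\zeta_j)\to\theta_0$, then $\cL(\theta)=\lim_j\cL_{\zeta_j}(\theta)\le\lim_j\cL_{\zeta_j}(T(\zeta_j))=\cL(\theta_0)$ for all $\theta$. Conversely, let $\theta_0$ maximize $\cL$. For $\theta\ne\theta_0$ near $\theta_0$, the function $\Delta:=\ell_{(\theta+\theta_0)/2}-(\ell_\theta+\ell_{\theta_0})/2$ is continuous and nonnegative. Weak convergence and the strict concavity of $\cL_\mu$ give
\[
\frac{\cL(\theta_0)-\cL(\theta)}2\ge\cL\Big(\frac{\theta+\theta_0}2\Big)-\frac{\cL(\theta)+\cL(\theta_0)}2=\lim_j\int\Delta\,d\zeta_j\ge\int\Delta\,d\mu>0 .
\]
So for every small sphere around $\theta_0$, and all large $j$, the value $\cL_{\zeta_j}(\theta_0)$ exceeds the maximum of $\cL_{\zeta_j}$ on the sphere. By concavity, all maximizers of $\cL_{\zeta_j}$ then lie inside the sphere. Hence $T(\zeta_j)\to\theta_0$.

\medskip
\noindent\emph{Step 2.} Each $g_i$ is a signed sum of four gauge functions, so $|\int g_i\,d\sigma|\le4\|\sigma\|_k$ for some $k=k(i)$. Together with Step 1 this shows that $T$ is $M$-stable at $\mu$. By Theorem \ref{thm:main}(ii), robustness is equivalent to the validity of \eqref{eq:star} for all admissible sequences in $\cM$.

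This is in turn equivalent to its validity for all edge sequences. One direction follows from the definition of admissibility. For the other, note that by \eqref{eq:slln} every edge sequence $(\eta_j)$ admits $\zeta_j\in\mathfrak E\subseteq\cM$ with $D(\zeta_j,\eta_j)\to0$.

\medskip
\noindent\emph{Step 3.} Fix $g=g_i$, and choose $C\ge1$ with $|g|\le C\psi$. Among the $(c,t)$-weights, $\int gw\,d\nu$ is largest when $w=c\one_{\{g>0\}}$ on $\{t<\psi\le ct\}$. Normalization is negligible by Lemma \ref{lem:normal}. So $\limsup_j\int g\,d\eta_j\le0$ holds for all edge sequences if and only if
\begin{equation}\label{eq:allc}
\limsup_{\nu\to\mu,\,t\to\infty}\Big(\int_{\{\psi\le t\}}g\,d\nu+c\int_{\{t<\psi\le ct\}}g^+\,d\nu\Big)\le0\qquad\text{for all }c\ge1 .
\end{equation}
The first integral is at least $-CB$. So \eqref{eq:allc} implies $\limsup\int_{\{t<\psi\le bt\}}g^+\,d\nu\le CB/c$ whenever $c\ge b\ge1$. Letting $c\to\infty$, we find that \eqref{eq:allc} is equivalent to the second condition in \eqref{eq:mle} together with
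\begin{equation}\label{eq:band}
\lim_{\nu\to\mu,\,t\to\infty}\int_{\{t<\psi\le bt\}}g^+\,d\nu=0\qquad\text{for all }b\ge1 .
\end{equation}
Finally, for $\nu\in M$, $b\ge1$ and $\gamma>0$,
\[
t\,\nu[g>t]\le\frac Bb+\int_{\{t/C<\psi\le bt\}}g^+\,d\nu,\qquad\int_{\{t<\psi\le bt\}}g^+\,d\nu\le\gamma B+Cbt\,\nu[g>\gamma t].
\]
Take the upper limit as $\nu\to\mu$ and $t\to\infty$. Then let $b\to\infty$ in the first inequality and $\gamma\to0$ in the second. This shows that \eqref{eq:band} is equivalent to the first condition in \eqref{eq:mle}. \qed

\subsection{Proof of Theorem \ref{thm:risk}}

Take $\Psi(x)=x^p$ and the envelope $\psi(x)=|x|^p$. By Proposition \ref{prop:risk}, $T=\cR_\rho$ is $M$-stable at $\mu$ and satisfies (A). The first condition in \eqref{eq:feller} is \eqref{eq:riskTail}. We apply Corollary \ref{cor:feller}.

\medskip
\noindent(i) We may take $E=[0,\infty)$. If $r$ entries of $y\in E^n$ satisfy $y_i^p\ge\gamma n$, then monotonicity and homogeneity give
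\[
\widehat t_n(y)\ge(\gamma n)^{1/p}\,\kappa\,(r/n)^{1/p}=\kappa(\gamma r)^{1/p}.
\]
This exceeds $T(\mu)+1$ for large $r$, so $T$ is sensitive at $\mu$. It remains to show that the second condition in \eqref{eq:feller} is equivalent to weak continuity of $T|_M$ at $\mu$. Let $\nu_j\to\mu$ weakly in $M$.

Suppose that this condition holds. By $(\psi_k)$-weak continuity of $T$ we can choose $t_j\ge j$ with $|T(\nu_j^{t_j})-T(\nu_j)|\le1/j$, and we obtain $T(\nu_j)\to T(\mu)$.

Conversely, suppose that $T(\nu_j)\to T(\mu)$, and let $t_j\to\infty$. Since $\nu_j^{t_j}$ is stochastically smaller than $\nu_j$, we have $\limsup_jT(\nu_j^{t_j})\le T(\mu)$. By tightness, $\nu_j^{t_j}\to\mu$ weakly. The quantile coupling thus provides $Y_j\ge0$ with law $\nu_j^{t_j}$ and $Y$ with law $\mu$ such that $Y_j\to Y$ almost surely. Then $Y_j\wedge Y\to Y$ in $L^p$, and hence $\liminf_j\rho(Y_j)\ge\lim_j\rho(Y_j\wedge Y)=T(\mu)$.

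\medskip
\noindent(ii) Let $x,y\in\R^n$ differ only in the first entry, with $|x_1|\le\gamma n/2$ and $|y_1|\ge\gamma n$. The assumption on $\rho$ gives $|\widehat t_n(x)-\widehat t_n(y)|\ge\kappa|x_1-y_1|/n\ge\kappa\gamma/2$. So $T$ is sensitive at $\mu$, with $r=1$ and $\eps=\kappa\gamma/4$, and the assertion is that of Corollary \ref{cor:feller}. \qed

\end{document}
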